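\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title[The critical source exponent for iterated Lavrentiev regularization]{The critical source exponent for iterated Lavrentiev regularization of potential operators $A^*\varphi(Ax)$}
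\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study ill-posed equations $F(x)=y$ with $F(x)=A^*\varphi(Ax)$, where $A:L^2(\Omega)\to C(\overline\Omega)$ is bounded and linear and $\varphi\in C^2(\RR)$ is non-decreasing. Singh and Sharma used these operators to test iterated Lavrentiev regularization, and left open what can be proved under the source condition $x_0-x^\dg=F'(x^\dg)^pv$ with $p<1$. Suppose that $\varphi'$ is positive except for a zero of order $s>1$ at the origin. We construct one operator $A$ and one solution $x^\dg$ with the following property. For every $0<p<1/s$ and every non-increasing null sequence of parameters with $\alpha_k/\alpha_{k+1}\not\to1$, there are arbitrarily small $v$ for which all iterates keep a fixed distance from $x^\dg$, for exact data and for all sufficiently small noise. No stopping rule then converges, even if it knows the noise level $\delta$. Conversely, for $1/s\le p\le1$, small $v$ and bounded ratios $\alpha_k/\alpha_{k+1}$, an a~priori rule gives the rate $O(\delta^{p/(1+p)})$ for every $A$. For geometric parameters the worst-case threshold is therefore exactly $p=1/s$, which is $1/2$ for $\varphi(u)=u^3$. In particular, for general monotone potential operators with Lipschitz derivative and geometric parameters, the range condition $p=1$ cannot be relaxed to any $p<1$.
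\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The equation and the iteration}

Let $F$ be a monotone, Fr\'echet differentiable operator on a real Hilbert space. The task is to recover a solution $x^\dg$ of the ill-posed equation $F(x)=y$ from data with $\|y^\delta-y\|\le\delta$. Lavrentiev's method \cite{taut,hkr} solves
\begin{equation}\label{eq:lav}
F(x)+\alpha(x-x_0)=y^\delta
\end{equation}
for an initial guess $x_0$ and a small $\alpha>0$. Its iterated version \cite{bs} takes one Newton step for \eqref{eq:lav} and then updates the parameter. With $x_0^\delta=x_0$, it reads
\begin{equation}\label{eq:iter}
x_{k+1}^\delta=x_k^\delta-\bigl(F'(x_k^\delta)+\alpha_kI\bigr)^{-1}\bigl(F(x_k^\delta)-y^\delta+\alpha_k(x_k^\delta-x_0)\bigr).
\end{equation}
The usual requirement on the parameters is
\begin{equation}\label{eq:alphas}
\alpha_k>0,\qquad 1\le\alpha_k/\alpha_{k+1}\le\mu,\qquad \alpha_k\to0
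\end{equation}
for some $\mu>1$. The standard choice is geometric, $\alpha_k=\alpha_0q^k$ with $0<q<1$, because it reaches any given power of $\delta$ after $O(|\log\delta|)$ linear solves. Error estimates rest on a source condition
\begin{equation}\label{eq:source}
x_0-x^\dg=B^pv,\qquad B:=F'(x^\dg),\qquad \|v\|\ \text{small}.
\end{equation}
The case $p=1$ is called the range condition. We ask:
\begin{center}
\emph{How small can $p$ be if some stopping rule is to make \eqref{eq:iter} converge?}
\end{center}

\subsection{Source conditions weaker than the range condition}

Mahale and Nair \cite{mn} obtained rates for \eqref{eq:iter} under general source conditions by imposing a range-invariance condition on $F'$. When $F'$ is merely Lipschitz continuous, convergence without rates is classical for slowly decreasing parameters \cite{bg,bs}, whereas the estimates for sequences \eqref{eq:alphas} assume $p\ge1$; see \cite{ss} and the work of Mahale and Singh discussed there.

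Singh and Sharma \cite{ss} study a noise-level-free stopping rule for potential operators, that is, operators with self-adjoint derivative. They pose the case $p<1$ as an open problem \cite[Remark~4.4]{ss}. It is also left open for the nonlinear iteration in the stochastic setting of \cite{ssd}. All examples in \cite{ss} belong to the class
\begin{equation}\label{eq:class}
F(x)=A^*\varphi(Ax),\qquad x\in L^2(\Omega),
\end{equation}
with $\varphi(u)=u^3$ or $\varphi(u)=u+u^3$.

The closest positive results come from optimization. Marteau-Ferey, Bach and Rudi \cite{mbr} combine Newton steps with suitably chosen geometrically decreasing parameters for losses that are generalized self-concordant in the sense of Bach \cite{bach}. For \eqref{eq:class} this corresponds to $|\varphi''|\le M\varphi'$, which excludes isolated zeros of $\varphi'$. On the negative side, Bolte and Pauwels \cite{bp} construct smooth convex functions with various pathologies, including regularization paths of infinite length. We know of no earlier result that identifies the source exponent needed by \eqref{eq:iter}.

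\subsection{Earlier results and new results}

We show that, for geometric parameters, the answer in the class \eqref{eq:class} is governed by the order $s$ of the zero of $\varphi'$, in the sense of Assumption~\ref{ass:order}.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
Reference & Nonlinearity & Source condition & Conclusion\\
\midrule
\cite{mn} & range invariance & general & rates\\
\cite{ss} & Lipschitz, self-adjoint $F'$ & $p\ge1$ & error estimates; $p<1$ open\\
\textbf{Theorem~\ref{thm:upper}} & \eqref{eq:class}, order $s>1$ & $1/s\le p\le1$ & $O(\delta^{p/(1+p)})$ for every $A$\\
\textbf{Theorem~\ref{thm:lower}} & \eqref{eq:class}, order $s>1$ & $0<p<1/s$ & all rules fail for some $A$\\
\bottomrule
\end{tabular}
\end{center}

\smallskip
In more detail, we prove the following.
\begin{itemize}
\item[(i)] \emph{A lower bound for all stopping rules.} For each $\varphi$ of order $s>1$ there is a single equation on which \eqref{eq:iter} fails for every $p<1/s$ and every non-increasing null sequence with $\limsup\alpha_k/\alpha_{k+1}>1$. For suitable, arbitrarily small $v$, the iterates stay bounded away from $x^\dg$. This persists under all small perturbations of $x_0$ and of the data (Theorem~\ref{thm:lower}).
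\item[(ii)] \emph{A matching upper bound.} For $1/s\le p\le1$, small $v$ and parameters \eqref{eq:alphas}, a~priori stopping gives the rate known from linear problems. No range-invariance condition is assumed (Theorem~\ref{thm:upper}).
\item[(iii)] \emph{The limits of the theory in \cite{ss}.} Under the general hypotheses of that paper, no rule converges in the worst case for any $p<1$. For its test nonlinearities and geometric parameters, the sufficient exponents in $(0,1]$ are exactly $p\ge1/2$ for $u^3$, and all $p$ for $u+u^3$ (Corollary~\ref{cor:threshold}).
\end{itemize}

The exponent is explained by scaling. For $\varphi(u)=|u|^su$, multiplying $x_0$ and $x^\dg$ by $t$ and the parameters by $t^s$ rescales the iteration and multiplies $v$ by $t^{1-sp}$. For $p<1/s$, an example of non-convergence can thus be shrunk until $v$ is as small as we like. The work lies in building, within the class \eqref{eq:class}, an example that survives all the steps taken before $\alpha_k$ reaches its scale.

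\subsection{Organization and notation}

Section~\ref{sec:prelim} states the assumptions and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:traps} constructs finite-dimensional examples, and Section~\ref{sec:lower} assembles them into one ill-posed equation. We write $e_k:=x_k^\delta-x^\dg$, $\N(\cdot)$ for the null space and $\one$ for a vector of ones. Scalar functions and products act on vectors componentwise.

\section{Preliminaries and assumptions}\label{sec:prelim}

Throughout, $\Omega\subset\RR^d$, $d\le3$, is a bounded domain, $\varphi\in C^2(\RR)$ is non-decreasing, and $A:L^2(\Omega)\to C(\overline\Omega)$ is bounded and linear. The adjoint $A^*$ is taken in $L^2(\Omega)$, and $F$ is given by \eqref{eq:class}.

\begin{proposition}[{\cite[Proposition~5.1]{ss}}]\label{prop:class}
The operator $F$ is monotone and Fr\'echet differentiable on $L^2(\Omega)$, with $F'(x)h=A^*(\varphi'(Ax)Ah)$. The derivative is Lipschitz continuous on bounded sets.
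\end{proposition}

In particular $F'(x)$ is self-adjoint and nonnegative, so \eqref{eq:iter} is defined for all $k$, $x_0$ and $y^\delta$.

\begin{assumption}[Order $s$]\label{ass:order}
We have $\varphi'(u)>0$ for $u\ne0$, and there are $s>1$ and $c_\varphi>0$ with
\[
\varphi'(u)=c_\varphi|u|^s(1+o(1)),\qquad \varphi''(u)=O(|u|^{s-1})\qquad(u\to0).
\]
\end{assumption}

The model case is $\varphi(u)=|u|^su$. The upper bound uses only the following condition: for every $R>0$ there is $M>0$ such that
\begin{equation}\label{eq:Hp}
|\varphi'(u+h)-\varphi'(u)|\le M\bigl(\varphi'(u)^{1-p}|h|+|h|^{1/p}\bigr)\qquad(|u|,|h|\le R).
\end{equation}
For $p=1$ the factor $\varphi'(u)^{1-p}$ is read as $1$.

\begin{lemma}\label{lem:Hp}
Condition \eqref{eq:Hp} holds in each of the following cases:
\begin{itemize}
\item[(i)] Assumption~\ref{ass:order} holds and $1/s\le p\le1$;
\item[(ii)] $\varphi\in C^3(\RR)$ and $1/2\le p\le1$;
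\item[(iii)] $\varphi'>0$ on $\RR$ and $0<p\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\varphi'(u)$ and $h$ are bounded, \eqref{eq:Hp} for one exponent implies it for all larger exponents up to $1$.

(i) On bounded sets, $|u|^s=O(\varphi'(u))$ and $\varphi''(u)=O(|u|^{s-1})$. The left side of \eqref{eq:Hp} is therefore $O(|u|^{s-1}|h|+|h|^s)$, which gives the case $p=1/s$.

(ii) We use Glaeser's argument \cite{glaeser}. On bounded sets $0\le\varphi'(u+h)=\varphi'(u)+\varphi''(u)h+O(h^2)$. Taking $h=\pm\varphi'(u)^{1/2}$ gives $\varphi''(u)=O(\varphi'(u)^{1/2})$ where $\varphi'(u)>0$, and $\varphi''$ vanishes at the zeros of $\varphi'$. The same expansion now gives the case $p=1/2$.

(iii) On bounded sets $\varphi'$ is Lipschitz continuous and bounded away from zero.
\end{proof}

To treat all stopping rules at once, we measure the error at the best index.

\begin{definition}\label{def:sufficient}
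An exponent $p\in(0,1]$ is \emph{sufficient} for $\varphi$ and $(\alpha_k)$ if for every $A$ and every $x^\dg$ there is $\rho>0$ such that $x_0=x^\dg+B^pv$ with $\|v\|\le\rho$ implies
\[
\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}\ \inf_{k\ge0}\|x_k^\delta-x^\dg\|=0,\qquad y:=F(x^\dg).
\]
\end{definition}

\section{Error estimates at and above the critical exponent}\label{sec:upper}

Fix $A$, $x^\dg$, $\alpha_0$ and $p\in(0,1]$. Let $\nu:=1/2$ if $p\le1/2$ and $\nu:=0$ otherwise, so that
\begin{equation}\label{eq:nu}
1/2\le p+\nu\le1 .
\end{equation}
For $\alpha>0$ put
\[
B_\alpha:=I+B/\alpha,\qquad |h|_\alpha:=\|B_\alpha^\nu h\|\ge\|h\|,\qquad
R_\alpha(e):=(B+\alpha I)^{-1}\bigl(F'(x^\dg+e)-B\bigr).
\]
The next lemma compares regularized derivatives in relative terms, as is done in \cite{bach,mbr}. That a quadratic penalty permits such a comparison for power losses was used for $\ell_p$ regression by Carmon et al.\ \cite{carmon}.

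\begin{lemma}\label{lem:relative}
If \eqref{eq:Hp} holds, there is $C_1>0$ such that
\[
|R_\alpha(e)h|_\alpha\le C_1\tau\,|h|_\alpha
\]
for all $h$, whenever $0<\alpha\le\alpha_0$, $0<\tau\le1$ and $\|e\|\le\tau\alpha^p$.
\end{lemma}

\begin{proof}
Let $w:=\varphi'(Ax^\dg)$. Since $\|Ae\|_\infty=O(\tau\alpha^p)$, \eqref{eq:Hp} and \eqref{eq:nu} give, pointwise on $\Omega$,
\[
|\varphi'(Ax^\dg+Ae)-w|\le C_2\tau\alpha(1+w/\alpha)^{1-p}\le C_2\tau\alpha(1+w/\alpha)^{\nu+1/2}.
\]
Since $\int_\Omega w|Ah|^2=\ip{Bh}{h}$, we also have
\[
\|(1+w/\alpha)^{\nu'}Ah\|\le C_3\|B_\alpha^{\nu'}h\|\qquad\text{for }\nu'\in\{0,1/2\}.
\]
By the Cauchy--Schwarz inequality, for all $g$ and $h$,
\[
\bigl|\ip{(F'(x^\dg+e)-B)h}{g}\bigr|\le C_2C_3^2\,\tau\alpha\,|h|_\alpha\|B_\alpha^{1/2}g\| .
\]
Thus $\|B_\alpha^{-1/2}(F'(x^\dg+e)-B)h\|\le C_2C_3^2\tau\alpha|h|_\alpha$. The claim follows from
$|R_\alpha(e)h|_\alpha=\alpha^{-1}\|B_\alpha^{\nu-1}(F'(x^\dg+e)-B)h\|$, because $B_\alpha\ge I$ and $\nu-1\le-1/2$.
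\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:alphas} and \eqref{eq:Hp}, and let $\Gamma:=\max\{4\mu,1+\|B\|/\alpha_0\}$. There is $\rho>0$ such that, if $x_0-x^\dg=B^pv$ and $\|v\|\le\rho$, then
\begin{equation}\label{eq:upper}
\|x_k^\delta-x^\dg\|\le\Gamma\Bigl(\alpha_k^p\|v\|+\frac{\delta}{\alpha_k}\Bigr)
\qquad\text{for all $k$ with }\delta\le\rho\,\alpha_k^{1+p}.
\end{equation}
If $0<\delta\le\rho\alpha_0^{1+p}$ and $k_\delta$ is the last such index, then
\[
\|x_{k_\delta}^\delta-x^\dg\|\le2\Gamma\mu^p\rho^{1/(1+p)}\delta^{p/(1+p)} .
\]
\end{theorem}

\begin{proof}
Choose $\tau\in(0,1]$ with $C_1\tau\le1/(8\mu)$, and let $\rho:=\tau/(2\Gamma)$ and $b_k:=\alpha_k^p\|v\|+\delta/\alpha_k$. We prove $|e_k|_{\alpha_k}\le\Gamma b_k$ by induction over the indices in \eqref{eq:upper}. For $k=0$,
\[
|e_0|_{\alpha_0}\le\alpha_0^p\|B_{\alpha_0}\|^{p+\nu}\|v\|\le\Gamma b_0 .
\]
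Suppose the bound holds for such an index $k$, and write $\alpha=\alpha_k$. Then $\|e_k\|\le2\Gamma\rho\alpha^p=\tau\alpha^p$, so Lemma~\ref{lem:relative} applies to $te_k$ for $0\le t\le1$. The iteration can be written as
\[
(I+R_\alpha(e_k))e_{k+1}=B_\alpha^{-1}e_0+(B+\alpha I)^{-1}(y^\delta-y)+\int_0^1\bigl(R_\alpha(e_k)-R_\alpha(te_k)\bigr)e_k\,dt .
\]
By the spectral theorem and \eqref{eq:nu}, the first two terms on the right have $|\cdot|_\alpha$-norm at most $\alpha^p\|v\|$ and $\delta/\alpha$. Hence
\[
|e_{k+1}|_{\alpha_k}\le2\Bigl(b_k+\frac{|e_k|_{\alpha_k}}{4\mu}\Bigr)\le\Bigl(2+\frac{\Gamma}{2\mu}\Bigr)b_k .
\]
By \eqref{eq:alphas}, $|\cdot|_{\alpha_{k+1}}\le\mu^\nu|\cdot|_{\alpha_k}$ and $b_k\le\mu^pb_{k+1}$. Therefore $|e_{k+1}|_{\alpha_{k+1}}\le(2\mu+\Gamma/2)b_{k+1}\le\Gamma b_{k+1}$, which proves \eqref{eq:upper}. The last assertion follows from $b_{k_\delta}\le2\rho\alpha_{k_\delta}^p$ and $\alpha_{k_\delta}\le\mu(\delta/\rho)^{1/(1+p)}$.
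\end{proof}

\begin{remark}\label{rem:rule}
The index $k_\delta$ uses $\delta$. The rule of \cite{ss}, which selects a minimizer $k_*$ of $\|F(x_k^\delta)-y^\delta\|/\alpha_k$, cannot replace it. For linear $F=B$ and $\alpha_k=\alpha_0q^k$,
\[
\|F(x_{k+1}^\delta)-y^\delta\|/\alpha_{k+1}=q^{-1}\|(B+\alpha_kI)^{-1}(y^\delta-Bx_0)\|
\]
increases strictly with $k$ unless $y^\delta=Bx_0$, so $k_*\le1$. For instance, take $B=\diag(1,0)$, $\alpha_0=1$, $q=2/3$, $e_0=(\rho,0)$ and noise $(0,\delta)$. Then $k_*=1$ for small $\delta$, and the error tends to $\rho/2$. This conflicts with the rate stated in \cite[Corollary~3.10]{ss}. We use none of the error estimates of that paper.
\end{remark}

\section{Finite-dimensional traps}\label{sec:traps}

In this section $s>1$ is fixed and $\psi(u):=|u|^su$. Note that $\psi\in C^2(\RR)$ and $\psi'(0)=\psi''(0)=0$.

\subsection{A travelling pulse for Newton's method}

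Attracting cycles of Newton's method are familiar for non-monotone polynomials such as $u^3-2u+2$; see \cite{smale}. We need one for a monotone system built from $\psi$ and a linear term. We place scalar unknowns on a ring. An unknown that reaches the zero of $\psi'$ is thrown far away by the next step. Through a weak coupling, this jump steers its neighbour to the zero, so a pulse travels around the ring forever.

\begin{lemma}\label{lem:ring}
There are $n\in\mathbb N$, a matrix $C\in\RR^{n\times n}$ and $\kappa>0$ such that the strongly monotone map
\[
G_0(\eta):=\psi(\eta)+C^\tr\psi(C\eta)+\kappa\eta-2\cdot\one
\]
has the following property. Its Newton map $N(\eta):=\eta-G_0'(\eta)^{-1}G_0(\eta)$ satisfies $N(V_0)\subset\inte V_0$ for a nonempty compact set $V_0$ that does not contain the zero $\eta^\dg$ of $G_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: scalar identities.} Let $\vartheta:=s/(s+1)$ and
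\[
W(u,u^+):=\psi(u)+\psi'(u)(u^+-u)=\psi'(u)(u^+-\vartheta u).
\]
Then $W\in C^1(\RR^2)$, $W(0,\cdot)=0$ and $W(u,0)=-s\psi(u)$. Define $a,b>0$ by $W(2,a)=2$ and $\psi(b)=\psi(a)+2/s$. Then
\begin{equation}\label{eq:three}
W(1,2)+W(1,0)=W(2,a)+W(0,-b)=W(a,0)+W(-b,0)=2 .
\end{equation}
The Newton map for $\psi(u)=1$ on $(0,\infty)$ is $f(u):=\vartheta u+1/\psi'(u)$. It satisfies $f(1)=1$ and
\begin{equation}\label{eq:fprime}
f'(u)=\frac{\psi''(u)}{\psi'(u)}\,(u-f(u))=\vartheta(1-u^{-s-1}).
\end{equation}
Thus $f\ge1$, and $|f'|\le\vartheta$ on $[2^{-1/(s+1)},\infty)$.

\emph{Step 2: the ring.} Let $\eps>0$ be small and choose $n\ge10$ with $\vartheta^{n-4}\le\eps^2$. Indices are taken modulo $n$. All constants in $O(\cdot)$ and $\asymp$ depend only on $s$. Let $(S\eta)_i:=\eta_{i+1}$ and, for $c=(c_0,c_1,c_2)$,
\[
E:=(c_0I+c_1S-2S^2)(S-\vartheta I),\qquad C:=I+\eps E,\qquad\kappa:=c_2\eps .
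\]
Both $G_0$ and $N$ commute with $S$. We look for $c$ and $P\in\RR^n$ with $N(P)=SP$, near the reference values $\bar c:=(0,-a-b,2)$ and
\[
\bar P_{-2}:=2,\quad\bar P_{-1}:=a,\quad\bar P_0:=0,\quad\bar P_1:=1/\eps,\quad
\bar P_{i+1}:=f(\bar P_i)\quad(1\le i\le n-4).
\]
By the choice of $n$, $1\le\bar P_{-3}\le1+\eps$. Consider the compact convex set
\[
\mathcal K:=\bigl\{(P,c):\ P_0=0,\ P_1=1/\eps,\ \|P-\bar P\|_\infty\le\sqrt\eps,\ \|c-\bar c\|_\infty\le\sqrt\eps\bigr\}.
\]
On $\mathcal K$, the numbers $Z_i:=P_{i+1}-\vartheta P_i$ satisfy $Z_0=1/\eps$ and $Z_i=O(1)$ for $i\ne0$. The vector $Q:=CP$ has entries $Q_i=P_i+\eps(c_0Z_i+c_1Z_{i+1}-2Z_{i+2})$, so
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_{-2}&=P_{-2}-2+O(\eps),&\qquad Q_{-1}&=P_{-1}+c_1+O(\eps),\\
Q_0&=c_0+O(\eps),& Q_i&=P_i+O(\eps)\quad(1\le i\le n-3).
\end{aligned}
\end{equation}
Put $m_i:=(1+|P_i|)^s$. For $i\ne0$, $P_i$ is bounded below by a positive constant, so $\psi'(P_i)\asymp m_i$. The bounds on $Z_i$ and $P_0=0$ give
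\begin{equation}\label{eq:m}
m_{i-1}=O(m_i)\qquad\text{for all }i.
\end{equation}

\emph{Step 3: an exact pulse.} Let $w_i:=W(Q_i,Q_{i+1})$ for $i\ne0$ and $w_0:=0$. Consider the system
\begin{equation}\label{eq:pulse}
W(P_i,P_{i+1})+w_i+\eps(E^\tr w)_i+c_2\eps P_{i+1}=2\quad\text{for all }i,\qquad Q_0=0 .
\end{equation}
If $Q_0=0$, then $w_0=W(Q_0,Q_1)$ as well. Since $CS=SC$, \eqref{eq:pulse} then says $G_0(P)+G_0'(P)(SP-P)=0$, that is, $N(P)=SP$.

On $\mathcal K$ we have $w_i=O(m_i)$. The entry $(E^\tr w)_i$ involves only $w_{i-3},\dots,w_i$, so it is $O(m_i)$ by \eqref{eq:m}. For $1\le i\le n-4$, \eqref{eq:Q} gives $w_i=W(P_i,P_{i+1})+O(\eps m_i)$, and also $P_{i+1}=O(m_i)$. We divide the equations with these indices by $2\psi'(P_i)$ and insert \eqref{eq:Q} into the others. Then \eqref{eq:pulse} becomes
\begin{gather}
P_{i+1}=f(P_i)+\varrho_i\quad(1\le i\le n-4),\qquad c_2=2+\varrho_0,\qquad c_0=\varrho_*,\label{eq:tail}\\
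\begin{aligned}
W(P_{-3},P_{-2})+W(P_{-3},P_{-2}-2)&=2+\varrho_{-3},\\
W(P_{-2},P_{-1})+W(P_{-2}-2,P_{-1}+c_1)&=2+\varrho_{-2},\\
W(P_{-1},0)+W(P_{-1}+c_1,c_0)&=2+\varrho_{-1},
\end{aligned}\label{eq:front}
\end{gather}
where all remainders $\varrho$ are continuous functions on $\mathcal K$ of size $O(\eps)$.

Freeze the remainders at a point of $\mathcal K$ and solve for a new pair $(P,c)$ with $P_0=0$ and $P_1=1/\eps$. By \eqref{eq:fprime} and induction, \eqref{eq:tail} gives $|P_{i+1}-\bar P_{i+1}|\le\vartheta|P_i-\bar P_i|+O(\eps)$. Hence $P_i=\bar P_i+O(\eps)$ for $1\le i\le n-3$, and in particular $P_{-3}=1+O(\eps)$.

Now regard \eqref{eq:front} as a $C^1$ system for $(P_{-2},P_{-1},P_{-1}+c_1)$. For $P_{-3}=1$, $c_0=0$ and vanishing remainders, it has the solution $(2,a,-b)$ by \eqref{eq:three}. Its Jacobian there is lower triangular with diagonal $2\psi'(1)$, $\psi'(2)$, $-s\psi'(b)$. The implicit function theorem gives a solution within $O(\eps)$ of $(2,a,-b)$ that depends continuously on the data.

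The new pair is thus within $O(\eps)$ of $(\bar P,\bar c)$. For small $\eps$ we have defined a continuous self-map of $\mathcal K$, and Brouwer's theorem yields a solution of \eqref{eq:pulse}. We fix such a solution.

\emph{Step 4: stability.} Differentiating $N$ gives $N'(P)=H^{-1}\tilde H$, where
\begin{align*}
H&=\diag(\psi'(P))+C^\tr\diag(\psi'(Q))\,C+c_2\eps I,\\
\tilde H&=\diag\bigl(\psi''(P)(P-SP)\bigr)+C^\tr\diag\bigl(\psi''(Q)(Q-SQ)\bigr)C .
\end{align*}
Let $\diag(h)$ and $\diag(\tilde h)$ be these matrices with the factors $C^\tr$ and $C$ omitted. Then $h_0=c_2\eps$ and $\tilde h_0=0$, while $h_i\asymp m_i$ and $\tilde h_i=O(m_i)$ for $i\ne0$. By \eqref{eq:fprime}, \eqref{eq:Q} and \eqref{eq:tail},
\begin{equation}\label{eq:ratio}
\tilde h_i/h_i=f'(P_i)+O(\eps)\qquad(1\le i\le n-4).
\end{equation}

Let $J$ be either of the two diagonal matrices standing between $C^\tr$ and $C$. Then $J_{00}=0$, $J_{ii}=O(m_i)$, and
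\[
C^\tr JC-J=\eps E^\tr J+\eps JE+\eps^2E^\tr JE .
\]
By \eqref{eq:m}, row $i$ of this matrix has $\ell^1$-norm $O(\eps m_i)$. In row $0$, the entries outside the columns $-3,-2,-1$ contribute only $O(\eps^2)$. In the operator norm of $\ell^\infty$, therefore,
\[
\diag(h)^{-1}H=I+Y_1+O(\eps),\qquad\diag(h)^{-1}\tilde H=\diag(\tilde h/h)+Y_2+O(\eps).
\]
Here $Y_1,Y_2=O(1)$ are supported on the positions $(0,-3)$, $(0,-2)$, $(0,-1)$, so $Y_1^2=Y_1Y_2=0$. Together with \eqref{eq:ratio} this gives
\[
N'(P)=\Delta+Y+O(\eps),
\]
where $Y=O(1)$ is supported on the same positions, and $\Delta=O(1)$ is diagonal with $\Delta_{00}=0$ and $|\Delta_{ii}|\le\vartheta$ for $1\le i\le n-4$.

The map $\Phi:=S^{-1}N$ fixes $P$, and row $i+1$ of $\Phi'(P)$ is row $i$ of $N'(P)$. Fix $\vartheta'\in(\vartheta,1)$. For $\Pi\ge1$ consider the norm $\max_i|\eta_i|/\pi_i$ with
\[
\pi_{-2}:=\Pi,\quad\pi_{-1}:=\Pi^2,\quad\pi_0:=\Pi^3,\quad
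\pi_i:=\max\{1,\Pi^3(\vartheta/\vartheta')^{i-1}\}\quad(1\le i\le n-3).
\]
For fixed $\Pi$ and small $\eps$ we have $\pi_{-3}=1$, since $n\to\infty$ as $\eps\to0$. In this norm the rows $2,\dots,n-3$ of $S^{-1}(\Delta+Y)$ have weighted sums at most $\vartheta'$. The rows $-2,-1,0,1$ have weighted sums $O(1/\Pi)$. Choose $\Pi$, depending only on $s$, so that these are at most $\vartheta'$ too. Then $\Phi'(P)$ has norm at most $\vartheta'+O(\Pi^3\eps)<1$ for small $\eps$.

Since $\Phi$ is $C^1$, it maps every sufficiently small closed ball $\mathcal B$ around $P$, in this norm, into its interior. The unique zero $\eta^\dg$ is invariant under $S$ and $P$ is not, so we may assume $\eta^\dg\notin\mathcal B$. The set $V_0:=\bigcup_{k=0}^{n-1}S^k\mathcal B$ has the required properties.
\end{proof}

\subsection{From Newton's method to the regularized iteration}

Let $G$ be a $C^1$ map on a Euclidean space, and let $G'(z)$ be symmetric and positive definite. For $\alpha\in[0,\infty]$ we denote by $T_\alpha(z;G,z_0)$ the solution $z^+$ of
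\begin{equation}\label{eq:T}
\frac{1}{1+\alpha}\bigl(G(z)+G'(z)(z^+-z)\bigr)+\frac{\alpha}{1+\alpha}(z^+-z_0)=0 .
\end{equation}
For $0<\alpha<\infty$ this is one step of \eqref{eq:iter} for the equation $G(z)=0$. Moreover, $T_0$ is the Newton map and $T_\infty\equiv z_0$. The solution depends continuously on $\alpha\in[0,\infty]$, $z$, $z_0$, $G(z)$ and $G'(z)$.

\begin{definition}
Let $\gamma>1$. Nonempty compact sets $U\subset V$ form a \emph{$\gamma$-trap} for $(G,z_0)$ if $0\notin V$, $G'$ is symmetric and positive definite on $V$, and
\[
T_\alpha(U;G,z_0)\subset\inte U\quad(\gamma\le\alpha\le\infty),\qquad
T_\alpha(V;G,z_0)\subset\inte V\quad(0\le\alpha\le1).
\]
\end{definition}

\begin{lemma}\label{lem:trap}
Let $(U,V)$ be a $\gamma$-trap for $(G,z_0)$.
\begin{itemize}
\item[(i)] If $(\alpha_k)$ is positive, non-increasing and has no term in $(1,\gamma)$, then the iterates $z_{k+1}=T_{\alpha_k}(z_k;G,z_0)$, started at $z_0$, lie in $V$ for all $k\ge0$.
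\item[(ii)] The same sets form a $\gamma$-trap for $(\tilde G,\tilde z_0)$ if $\tilde G$ is $C^1$ with symmetric derivative and $\|\tilde z_0-z_0\|+\sup_V(\|\tilde G-G\|+\|\tilde G'-G'\|)$ is small enough.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Taking $\alpha=\infty$ shows $z_0\in U$. The iterates stay in $U$ while $\alpha_k\ge\gamma$, and in $V$ afterwards.

(ii) The images of $[\gamma,\infty]\times U$ and $[0,1]\times V$ are compact subsets of $\inte U$ and $\inte V$. The matrices of \eqref{eq:T} are uniformly positive definite on $[0,\infty]\times V$, so small perturbations move these images uniformly little.
\end{proof}

\begin{proposition}\label{prop:trap}
For every $\gamma>1$ there are an injective matrix $D$ and vectors $\bar z,z_0$ such that, for
\begin{equation}\label{eq:G}
G(z):=D^\tr\psi\bigl(D(\bar z+z)\bigr)-D^\tr\psi(D\bar z),
\end{equation}
the matrix $G'(0)$ is positive definite and $(G,z_0)$ has a $\gamma$-trap.
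\end{proposition}

\begin{proof}
We first let the anchor $z_0$ depend on $\alpha$. We then produce this dependence with additional linear unknowns, and finally replace all linear terms by terms built from $\psi$.

\emph{Step 1: a moving anchor.} With the objects of Lemma~\ref{lem:ring}, let $G_1(\eta):=\beta G_0(\eta^\dg+\eta)$ and $V_1:=V_0-\eta^\dg$. Then $G_1(0)=0$ and $0\notin V_1$. Fix $\eta_*\in\inte V_1$. As $\beta\to\infty$, the maps $T_\alpha(\cdot\,;G_1,\eta_*)$ tend to the translated Newton map, uniformly on $V_1$ and in $0\le\alpha\le1$. Fix $\beta$ so large that they all map $V_1$ into its interior.

Put $g:=G_1(\eta_*)$. For $0<\alpha<\infty$,
\[
T_\alpha(\eta;G_1,\eta_*+g/\alpha)-\eta_*
=(G_1'(\eta)+\alpha I)^{-1}\bigl(G_1(\eta_*)-G_1(\eta)-G_1'(\eta)(\eta_*-\eta)\bigr).
\]
Since $G_1'\ge\beta\kappa I$, the right side is $o(\|\eta-\eta_*\|)$, uniformly in $\alpha$. Let $r_*(\alpha):=0$ on $[0,1]$ and $r_*(\alpha):=1/\alpha$ on $[\gamma,\infty]$. For a small closed ball $U_1\subset V_1$ around $\eta_*$ and $r=r_*$, we obtain
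\begin{equation}\label{eq:moving}
\begin{aligned}
T_\alpha\bigl(U_1;G_1,\eta_*+r(\alpha)g\bigr)&\subset\inte U_1&&(\gamma\le\alpha\le\infty),\\
T_\alpha\bigl(V_1;G_1,\eta_*+r(\alpha)g\bigr)&\subset\inte V_1&&(0\le\alpha\le1).
\end{aligned}
\end{equation}
By compactness, \eqref{eq:moving} persists for every $r$ that is uniformly close to $r_*$ on these intervals.

We may take such an $r$ of the form
\[
r(\alpha)=\sum_{i=1}^m r_i\,\frac{\alpha}{\alpha+\lambda_i},\qquad m\ge1,\quad r_i\in\RR,\quad\lambda_i\in[1,2].
\]
Indeed, with $t=\alpha/(1+\alpha)$, the function $\alpha/(\alpha+\lambda)=t/(t+\lambda(1-t))$ is smooth on $[0,1]\times[1,2]$. The closed span of these functions in $C[0,1]$ therefore contains their $\lambda$-derivatives at $\lambda=1$, which are nonzero multiples of $t(1-t)^k$, $k\ge0$. By the Weierstrass theorem it contains every continuous function vanishing at $t=0$, in particular a continuous extension of $r_*$.

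\emph{Step 2: a fixed anchor.} Let $\Lambda:=\diag(\lambda_1,\dots,\lambda_m)$, and let $M\in\RR^{n\times m}$ have the columns $r_ig$. For $\sigma>0$ and $z=(x,\xi)\in\RR^n\times\RR^m$ define
\[
Lz:=x+\sigma M\xi,\qquad G_2(z):=L^\tr G_1(Lz)+(0,\Lambda\xi),\qquad z_0:=(\eta_*,\sigma^{-1}\one).
\]
Then $G_2(0)=0$, and $G_2'$ is symmetric with
\[
G_2'(z)\ge K:=\beta\kappa L^\tr L+\diag(0,\Lambda)>0 .
\]
Use the coordinates $\eta:=Lz$ and $\zeta:=\sigma\xi$, and abbreviate $\ell:=G_1(\eta)+G_1'(\eta)(\eta^+-\eta)$. The step $z^+=T_\alpha(z;G_2,z_0)$ becomes
\[
\ell+\alpha(\eta^+-M\zeta^+-\eta_*)=0,\qquad
\sigma^2M^\tr\ell+\Lambda\zeta^++\alpha(\zeta^+-\one)=0 .
\]
After division by $1+\alpha$, this is a linear system for $(\eta^+,\zeta^+)$. Its coefficients do not involve $\zeta$ and are continuous in $(\eta,\alpha,\sigma)\in V_1\times[0,\infty]\times[0,1]$. At $\sigma=0$ it is block triangular and invertible, with solution
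\[
\zeta_i^+=\frac{\alpha}{\alpha+\lambda_i}\in[0,1],\qquad\eta^+=T_\alpha\bigl(\eta;G_1,\eta_*+r(\alpha)g\bigr).
\]
By \eqref{eq:moving} and compactness, for a sufficiently small $\sigma>0$ the sets
\[
U:=\{z:\eta\in U_1,\ \zeta\in[-1,2]^m\},\qquad V:=\{z:\eta\in V_1,\ \zeta\in[-1,2]^m\}
\]
form a $\gamma$-trap for $(G_2,z_0)$.

\emph{Step 3: removal of the linear term.} Put $z^\dg:=(\eta^\dg,0)$ and $D_1:=\beta^{1/(s+2)}\binom{L}{CL}$. By the homogeneity of $\psi$,
\[
G_2(z)=D_1^\tr\psi\bigl(D_1(z^\dg+z)\bigr)-D_1^\tr\psi(D_1z^\dg)+Kz .
\]
Since $m\ge1$, there is $e\in\N(L)$ with $\ip{Ke}{e}=n+m$. Multiplying $K^{1/2}$ from the left by a suitable orthogonal matrix gives an invertible $D_2$ with $D_2^\tr D_2=K$ and $D_2e=\one$. For $R>0$ let
\[
D:=\begin{pmatrix}D_1\\ \psi'(R)^{-1/(s+2)}D_2\end{pmatrix},\qquad\bar z:=z^\dg+Re .
\]
Then $D$ is injective. Because $D_1e=0$, the map \eqref{eq:G} satisfies
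\[
G'(z)-G_2'(z)=D_2^\tr\diag\Bigl(\frac{\psi'(R\one+D_2(z^\dg+z))}{\psi'(R)}-\one\Bigr)D_2\longrightarrow0\qquad(R\to\infty),
\]
uniformly on bounded sets. Also $G(0)=G_2(0)=0$. For large $R$, therefore, $G'(0)$ is positive definite and Lemma~\ref{lem:trap}(ii) applies.
\end{proof}

\section{Failure of all stopping rules below the critical exponent}\label{sec:lower}

We now place a trap in every sufficiently wide and sufficiently late gap that a parameter sequence could have.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:order} hold. There are an injective compact operator $A:L^2(\Omega)\to C(\overline\Omega)$ and an element $x^\dg\in L^2(\Omega)$ with the following property. Let $(\alpha_k)$ be any positive non-increasing null sequence with
\begin{equation}\label{eq:gap}
\limsup_{k\to\infty}\alpha_k/\alpha_{k+1}>1,
\end{equation}
and let $0<p<1/s$ and $\rho>0$. Then there are $v\in\N(B)^\perp$ with $\|v\|\le\rho$ and $c>0$ such that
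\[
\inf_{k\ge0}\|x_k^\delta-x^\dg\|\ge c
\]
whenever $\|x_0-x^\dg-B^pv\|\le c$ and $\|y^\delta-F(x^\dg)\|\le c$.
\end{theorem}

\begin{proof}
\emph{The operator.} For $l\ge1$ let $\gamma_l:=1+1/l$. Let $D_l\in\RR^{N_l\times n_l}$, $\bar z_l$, $z_{0,l}$, $G^{(l)}$ and $(U^{(l)},V^{(l)})$ be given by Proposition~\ref{prop:trap} for $\gamma=\gamma_l$. By partitioning an orthonormal basis, identify $L^2(\Omega)$ with the orthogonal sum of spaces $X_{l,j}=\RR^{n_l}$, $l,j\ge1$. Write $x^{l,j}$ for the components of $x$.

Choose disjoint balls $\Omega_l\subset\Omega$. Inside $\Omega_l$ choose disjoint balls $\Omega_{l,j,i}$, for $j\ge1$ and $1\le i\le N_l$, of radius $\varrho_lj^{-2}$. This is possible for small $\varrho_l>0$, since the diameters are summable. Let $\chi_{l,j,i}$ be the radial tent function on $\Omega_{l,j,i}$ of height $2^{-l}j^{-2}/\|D_l\|$. Define
\[
Ax:=\sum_{l,j}\ \sum_{i=1}^{N_l}(D_lx^{l,j})_i\,\chi_{l,j,i}.
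\]
The $(l,j)$ term has finite rank and norm at most $2^{-l}j^{-2}$ as a map into $C(\overline\Omega)$. Hence $A$ is compact. Since the supports are disjoint, $A$ is injective and $F$ acts separately on each block, by
\[
F_{l,j}(x)=D_l^\tr\Bigl(\int_\Omega\chi_{l,j,i}\,\varphi\bigl((D_lx)_i\,\chi_{l,j,i}\bigr)\Bigr)_{i=1}^{N_l},\qquad x\in X_{l,j}.
\]

\emph{The solution.} The number
\[
\omega_{l,j}:=\frac{c_\varphi}{s+1}\int_\Omega\chi_{l,j,i}^{s+2}=\omega_{l,1}\,j^{-2(s+2+d)}
\]
does not depend on $i$. For $a_l>0$ put
\[
\lambda_{l,j}:=a_l\gamma_l^{-j},\qquad t_{l,j}:=(\lambda_{l,j}/\omega_{l,j})^{1/s}.
\]
For fixed $l$, $t_{l,j}$ decays exponentially in $j$. Choose $a_l$ so small that $\|\bar z_l\|^2\sum_jt_{l,j}^2\le2^{-l}$. Let $x^\dg$ have the components $t_{l,j}\bar z_l$, and let $y:=F(x^\dg)$. None of these choices depends on $(\alpha_k)$, $p$ or $\rho$.

\emph{The rescaled blocks.} Fix $l$, abbreviate $t=t_{l,j}$ and $\lambda=\lambda_{l,j}$, and set
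\[
G_{l,j}(z):=\frac{F_{l,j}(t(\bar z_l+z))-F_{l,j}(t\bar z_l)}{\lambda t}.
\]
With $u=D_l(\bar z_l+z)$, Assumption~\ref{ass:order} and $\lambda=\omega_{l,j}t^s$ give
\[
G_{l,j}'(z)=D_l^\tr\diag\Bigl(\frac1\lambda\int_\Omega\chi_{l,j,i}^2\,\varphi'(tu_i\chi_{l,j,i})\Bigr)D_l
=D_l^\tr\diag\bigl(\psi'(u_i)(1+o(1))\bigr)D_l
\]
as $j\to\infty$, uniformly for bounded $z$. Since $G_{l,j}(0)=0$, it follows that $G_{l,j}\to G^{(l)}$ in $C^1$ on bounded sets. For all large $j$, therefore, $(U^{(l)},V^{(l)})$ is a $\gamma_l$-trap for $(G_{l,j},z_{0,l})$, and $G_{l,j}'(0)\ge\beta_lI$ with $\beta_l>0$ independent of $j$.

On $X_{l,j}$ the operator $B$ equals $\lambda G_{l,j}'(0)$. For large $j$ there is thus $v_{l,j}\in X_{l,j}\subset\N(B)^\perp$ with $B^pv_{l,j}=tz_{0,l}$, and
\begin{equation}\label{eq:vsmall}
\|v_{l,j}\|\le\beta_l^{-p}\|z_{0,l}\|\,t\lambda^{-p}
=\beta_l^{-p}\|z_{0,l}\|\,\omega_{l,j}^{-1/s}\lambda_{l,j}^{1/s-p}\longrightarrow0\qquad(j\to\infty).
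\end{equation}
Here we used $p<1/s$: the power of $\lambda_{l,j}$ decays exponentially in $j$, while $\omega_{l,j}^{-1/s}$ grows polynomially.

\emph{Choice of the block.} By \eqref{eq:gap} there is $l$ such that $\alpha_k>\gamma_l^2\alpha_{k+1}$ for infinitely many $k$. For each large such $k$ choose $j$ with $\alpha_{k+1}\le\lambda_{l,j}<\gamma_l\alpha_{k+1}$. Then $\gamma_l\lambda_{l,j}<\alpha_k$, so the sequence $(\alpha_i/\lambda_{l,j})_{i\ge0}$ has no term in $(1,\gamma_l)$. These indices $j$ tend to infinity. Fix one so large that the trap property holds and, by \eqref{eq:vsmall}, $v:=v_{l,j}$ has norm at most $\rho$.

\emph{Conclusion.} Write the $(l,j)$ component of $x_k^\delta$ as $t(\bar z_l+z_k)$. Then \eqref{eq:iter} gives
\[
z_{k+1}=T_{\alpha_k/\lambda}(z_k;\tilde G,z_0),\qquad
\tilde G:=G_{l,j}-\frac{(y^\delta-y)^{l,j}}{\lambda t}.
\]
Under the hypotheses on $x_0$ and $y^\delta$, we have $\|z_0-z_{0,l}\|\le c/t$, and $\tilde G-G_{l,j}$ is a constant of norm at most $c/(\lambda t)$. For small $c$, Lemma~\ref{lem:trap} shows that $z_k\in V^{(l)}$ for all $k$. Hence
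\[
\|x_k^\delta-x^\dg\|\ge t\dist(0,V^{(l)})>0\qquad(k\ge0).
\]
Decreasing $c$ if necessary completes the proof.
\end{proof}

\begin{remark}[The hypotheses of \cite{ss}]\label{rem:hyp}
In Theorem~\ref{thm:lower}, $F$ is strictly monotone, so $x^\dg$ is the only solution. By Proposition~\ref{prop:class}, $F$ satisfies the nonlinearity conditions of \cite[Assumption~2.6]{ss}, except possibly the normalization $\|F'(x)\|\le\alpha_0$ on a given ball around $x^\dg$. To obtain it, replace $A$ by $\tau A$ and $x^\dg$ by $x^\dg/\tau$ with small $\tau>0$. The new operator is $\tau F(\tau\,\cdot)$, and its iteration is a rescaling of the old one with parameters $\alpha_k/\tau^2$. These still satisfy \eqref{eq:gap}, so the conclusion is unchanged.

The noise condition \cite[Assumption~2.4]{ss} cannot help, since the theorem covers all small noise. For explicit admissible data, append a one-dimensional block on which $A$ vanishes. Noise in that direction satisfies $\|F(x)-y^\delta\|\ge\|y-y^\delta\|$ for all $x$, and the iterates stay away from the whole solution set.
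\end{remark}

\begin{corollary}\label{cor:threshold}
Let $(\alpha_k)$ satisfy \eqref{eq:alphas} and \eqref{eq:gap}, as every geometric null sequence does, and let $0<p\le1$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:order}, $p$ is sufficient if and only if $p\ge1/s$.
\item[(ii)] The exponent $p$ is sufficient for every non-decreasing $\varphi\in C^2(\RR)$ if and only if $p=1$.
\item[(iii)] It is sufficient for every non-decreasing $\varphi\in C^3(\RR)$ if and only if $p\ge1/2$. Failure below $1/2$ occurs for $\varphi(u)=u^3$.
\item[(iv)] If $\varphi'>0$ on $\RR$, for instance if $\varphi(u)=u+u^3$, then every $p$ is sufficient.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:Hp}; for $p=1$, condition \eqref{eq:Hp} holds for every $\varphi\in C^2(\RR)$. Necessity follows from Theorem~\ref{thm:lower}. In (ii) apply it to $\varphi(u)=|u|^su$ with $1<s<1/p$, and in (iii) with $s=2$.
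\end{proof}

\begin{remark}[Scope]
(a) Theorem~\ref{thm:lower} allows repeated parameter values. Taking any prescribed finite number of Newton steps at each value $\alpha_0q^k$, even a number growing with $k$, does not restore convergence.

(b) Under Assumption~\ref{ass:order}, a non-increasing null sequence for which some $p<1/s$ is sufficient must satisfy $\alpha_k/\alpha_{k+1}\to1$. Then $\log(1/\alpha_k)=o(k)$, so reaching a power of $\delta$ takes more than $O(|\log\delta|)$ steps.

(c) The failure is caused by the undamped Newton steps. For a continuous monotone operator on the whole space, the exact solutions of \eqref{eq:lav} converge to the solution nearest to $x_0$ when $\alpha\to0$ and $\delta/\alpha\to0$ \cite[Proposition~1]{hkr}.

(d) The lower bound concerns the worst case over $A$ and $x^\dg$. It makes no assertion about the particular Green's operator used in the experiments of \cite{ss}.
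\end{remark}

\section{Conclusion}

For $F(x)=A^*\varphi(Ax)$ with $\varphi$ of order $s>1$ and geometric parameters, iterated Lavrentiev regularization has the worst-case source threshold $p=1/s$. For $1/s\le p\le1$ and small source elements, a~priori stopping gives the rate $O(\delta^{p/(1+p)})$. Below $1/s$, a single equation defeats every stopping rule for suitable, arbitrarily small source elements. Since $s$ can be arbitrarily close to $1$, the case $p<1$ left open in \cite{ss} has a negative answer under the general hypotheses made there.

Two questions are not settled here. One is how fast $\alpha_k/\alpha_{k+1}$ must tend to $1$ to restore convergence for $p<1/s$. The other is whether the failure occurs when $A$ is the solution operator of an elliptic boundary value problem.

\end{document}
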